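\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Robust Online Adaptation of All Layers of a Deep Neural Network\\ Requires Exponentially Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks (DNNs) deployed in dynamical systems are often updated online to compensate for domain shift. When the shift affects only the last layer, a gradient law with one state per weight bounds the prediction error energy by the noise energy plus a constant, along every input trajectory. We prove that no deterministic update law of moderate size has a comparable guarantee when the shift reaches the hidden layers. For spectrally normalized ReLU networks with $n$ inputs, $L\ge3$ layers and width $5n$, a law with $q$ states and noise gain $\kappa$ must satisfy $(q+1)(2\kappa+1)\ge \frac13\,2^{n(L-2)/2}$. The bound allows arbitrary adaptation gains, exact arithmetic and arbitrarily large transients, and it uses no complexity assumption. It persists when a small residual error is allowed. Last-layer adaptation on fixed features then matches it, up to the constant in the exponent, for $L\ge\log n$. We further show that the optimal gain $\kappa=1$ is attainable with finitely many states if and only if the model class is linearly parameterizable. Finally, we show that stored data remove the obstruction: a randomly sampled replay buffer of polynomial size attains unit gain, in expectation, up to any prescribed residual.
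\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) used for prediction and control are usually trained on a nominal system and deployed on a real system that differs from it. Control theory offers a way to correct the resulting error online. The parameters become the state of a differential equation driven by the measurements, and a Lyapunov argument bounds the error. Elkins and Fahimi \cite{ef} proposed such updates, combined with spectral normalization, as a general way to obtain learning guarantees without retraining on a growing dataset.

Their law, like many others, updates only the last layer. It assumes that the frozen hidden layers still provide adequate features for the real system. The natural goal is to remove this assumption, that is, to find an update law of reasonable size that handles a shift in any layer and keeps the guarantees of the linear theory. Laws for the hidden layers have been designed for three decades \cite{lewis,patil22,patil26a}. Their analyses typically linearize the network in its weights and treat the remainder as a disturbance. It has not been clear whether this reflects a weakness of the designs or a real obstruction.

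In this work, we show that the obstruction is real. We consider deterministic laws with $q$ states, with no restriction on what the states represent. They may be weights, momenta, covariance matrices, filters, or the weights of a larger network. We require the prediction error energy to be at most $\kappa^2$ times the noise energy, plus a constant, along every input trajectory. Our main result, Theorem~\ref{thm:main}, shows that either $q$ or $\kappa$ is exponential in the number of neurons. The reason is geometric. At any state of the law, one update direction is consistent with noise-free, wrongly predicted data from all but $4(q+1)^2$ members of an exponentially large family of networks. Almost all of these networks can therefore drive the law along the same path.

The requirement that the guarantee hold along every input is part of the result. The last-layer gradient law meets it, and so does any Lyapunov inequality that holds pointwise in the input. Our main theorem does not exclude designs that use a known bound on the speed of the input and run faster than that bound. For the optimal gain $\kappa=1$, however, we prove impossibility along any single nonconstant periodic input, no matter how slow.

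\section{Motivating Example}

In \cite{ef}, a DNN with input $x=(z,\theta)$ is trained to predict the Van der Pol dynamics $\dot z=\epsilon(z-z^3/3-\theta)$, and $\epsilon$ is then changed. The real target is a multiple of the nominal one, so the last layer can absorb this shift.

More generally, let the measurement be $y=f(x)+v$, where $f$ is the real system and $v$ is noise, and let $\hat y$ be the prediction. The prediction error $u$ and the measured error $e$ satisfy
\begin{equation}\label{eq:errors}
u=\hat y-f(x),\qquad e=\hat y-y,\qquad u^2-v^2=2eu-e^2 .
\end{equation}
Suppose that $f=f_0+w_f^T\psi+r$, where $f_0$ is the nominal model, $\psi(x)\in\R^q$ is a vector of fixed features, and $|r|\le\rho$. Under the gradient law
\begin{equation}\label{eq:lms}
\hat y=f_0(x)+w^T\psi(x),\qquad \dot w=-e\,\psi(x),\qquad w(0)=0,
\end{equation}
we have $\frac{d}{dt}\|w-w_f\|_2^2=-2e(u+r)$. Since $-2er-e^2\le r^2$, Equation~\eqref{eq:errors} gives
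\begin{equation}\label{eq:lmsbound}
\int_0^T u^2\,dt\le\int_0^T v^2\,dt+\rho^2T+\|w_f\|_2^2 .
\end{equation}
This holds for every input, with no excitation condition and no knowledge of $\dot x$.

A bound of this kind expresses learning rather than tracking. For comparison, when $\dot x$ is known, the super-twisting update of \cite{ef} makes the prediction obey
\begin{equation}\label{eq:sta}
\dot{\hat y}=-k_1|e|^{1/2}\sign(e)+\hat z_2,\qquad \dot{\hat z}_2=-k_2\sign(e).
\end{equation}
With suitable gains, this system exactly tracks a label with bounded second derivative. But $x$ does not appear in \eqref{eq:sta}, so the prediction does not benefit from returning to an input it has already seen.

Now suppose that the shift is a sensor offset, which changes the first-layer biases. The ReLU features $\max(0,x_1-c)$ are linearly independent for distinct $c$, so no finite $\psi$ represents all of them. It seems reasonable to adapt the hidden layers as well, and to expect a bound like \eqref{eq:lmsbound} with about one state per weight. We will see that this is impossible.

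\section{Related Work}

Adaptation of a linear output layer is classical \cite{sanner} and is used with deep features in \cite{joshi,fly,ef}. Lyapunov-based laws for inner layers appear in \cite{lewis,patil22}. In recent work, the linearization remainder is still carried as a bounded disturbance \cite{patil26a}, and parameter error bounds are obtained with projection and excitation conditions \cite{patil26b}. Global results for nonlinear parameterizations exploit structure such as convexity or monotonicity \cite{annaswamy,tyukin,ortega}.

The closest work concerns $H^\infty$ estimation. Hassibi, Sayed and Kailath \cite{hsk} showed that the discrete-time form of \eqref{eq:lms} has optimal noise gain, and that backpropagation has this property locally. Hassibi and Kailath \cite{hk} derived globally optimal training algorithms, which are infinite-dimensional. Other general positive results also retain the history or an infinite-dimensional state. These include kernel adaptive control \cite{boffi}, nonlinear least squares for stochastic systems \cite{li}, and noise-free online regression \cite{doron}. We know of no earlier result showing that a large state is necessary for DNN adaptation.

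Our hard networks compute parities, the standard hard examples for statistical queries \cite{kearns,blum} and for gradient descent with limited precision \cite{abbe}. Those bounds limit the time needed to learn from approximate statistics. Here the statistics are exact, time is unlimited, and only the number of statistics formed at once is restricted. Memory lower bounds for parity learning \cite{raz} and for deterministic prediction with experts \cite{woodruff} count bits, so they do not apply to real-valued states.

Our lower bounds use Forster's theorem \cite{forster}, the relaxation of control systems by fast switching \cite{aubin}, and the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{dhm}. The potential function in Section~\ref{sec:stored} is a known construction from martingale theory and online learning \cite{pisier,sst,frs}, and it is bounded by standard chaining \cite{rst}. With these tools we:

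1) Characterize the model classes that admit a finite-dimensional law with optimal noise gain (Theorem~\ref{thm:unit}).

2) Prove an exponential tradeoff between the number of states and the noise gain for DNNs (Theorems~\ref{thm:orth} and~\ref{thm:main}).

3) Determine the best transient for laws that store data, and show that a small random buffer suffices (Theorems~\ref{thm:history} and~\ref{thm:replay}).

\section{Background}

This section defines the networks and update laws, and states the two outside theorems used in the lower bounds.

\subsection{DNN Basics}

Let $\phi(a)=\max(0,a)$ act componentwise. We write $\Net$ for the class of functions
\begin{equation}\label{eq:dnn}
f(x)=W_L\,\phi\big(\cdots\phi(W_1x+b_1)\cdots\big)+b_L,\qquad x\in[0,1]^n,
\end{equation}
with scalar output, hidden widths at most $N\ge n$, spectral norms $\|W_i\|_2\le1$, and bias entries in $[-1,1]$. Every member of $\Net$ is $1$-Lipschitz. Normalization to another Lipschitz level $\gamma$ only rescales the class, since $\phi$ is positively homogeneous.

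Several results hold for a general class $\F$ of continuous functions on a compact set $X\subset\R^n$. The signals $x(t)\in X$ and $v(t)$ are measurable and bounded.

\subsection{Update Laws and Noise Gain}

A law \emph{attains noise gain $\kappa$ and residual $\rho$} on $\F$ if, for each $f\in\F$, there is a finite constant $V(f)$ such that
\begin{equation}\label{eq:gain}
\int_0^T\big(\hat y-f(x)\big)^2dt\le\kappa^2\int_0^Tv^2\,dt+\rho^2T+V(f)
\end{equation}
for all $T$, $x(\cdot)$ and $v(\cdot)$. The constant $V(f)$ bounds the transient and may be arbitrarily large. If $\rho=0$ and $\F$ has two members, then $\kappa\ge1$, because the noise can make one member imitate the other.

We say that $(\kappa,\rho)$ is \emph{attainable with order $q$} if it is achieved in any of the following three senses.

\emph{Differential laws.} Inequality~\eqref{eq:gain} holds for
\begin{equation}\label{eq:ode}
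\dot\xi=G(t,\xi,x,y),\qquad \hat y=H(t,\xi,x),\qquad \xi(0)=\xi_0\in\R^q .
\end{equation}
Here $G$ and $H$ are continuous, and $G$ is Lipschitz in $\xi$ on compact sets. For each $T$ and $R$, the solutions with $|y|\le R$ exist on $[0,T]$ and stay in a bounded set.

\emph{Sampled laws.} Inequality~\eqref{eq:gain} holds for a law with some period $h>0$ that predicts $\hat y=H(k,\xi_k,x)$ on $[kh,(k+1)h)$ and then updates
\begin{equation}\label{eq:sampled}
\xi_{k+1}=\Phi_k\Big(\xi_k,\ \frac1h\int_{kh}^{(k+1)h}G\big(k,\xi_k,x(t),y(t)\big)\,dt\Big).
\end{equation}
Here $G$ takes values in $\R^q$, the state space is arbitrary, and no continuity is required. This covers any optimizer that works from $q$ averaged statistics per step. It also covers discontinuous laws, such as \eqref{eq:sta} or ReLU backpropagation, when the state is held during each step.

\emph{Lyapunov certificates.} The maps $G$ and $H$ in \eqref{eq:ode} are time-invariant but otherwise arbitrary. For each $f\in\F$ there is a radially unbounded $C^1$ function $V_f:\R^q\to[0,\infty)$ such that, for all $\xi$, $x$ and $y$,
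\begin{equation}\label{eq:lyap}
\nabla V_f(\xi)^TG(\xi,x,y)\le\kappa^2\big(y-f(x)\big)^2-\big(H(\xi,x)-f(x)\big)^2+\rho^2 .
\end{equation}

In none of the three cases does $H$ have to be a network.

\subsection{Two Geometric Results}

The symbol $\avg$ denotes the uniform average over a finite set.

\begin{theorem}[Forster \cite{forster}]\label{thm:forster}
Suppose $g_1,\dots,g_J\in\R^Q$, where $J\ge Q$, and any $Q$ of these vectors are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $d_j=Ag_j/\|Ag_j\|_2$ satisfy $\avg_j d_jd_j^T=I/Q$.
\end{theorem}

We also use the Borsuk--Ulam theorem. It states that a continuous map into $\R^q$ from a centered sphere of a $(q+1)$-dimensional normed space takes the same value at some pair of opposite points.

\section{Limits of Finite-Dimensional DNN Updates}

Our lower bounds arrange for several real systems to move the state of the law in the same way. The next lemma reduces this to a finite problem at each state. When the time and state are fixed, we write $G(x,y)$ and $H(x)$.

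\begin{lemma}\label{lem:drift}
Suppose a law achieves $(\kappa,\rho)$ on $\{f_1,\dots,f_M\}$ in one of the three senses above. Fix a finite set $X_0\subset X$ and constants $R$ and $c$. Suppose that at every time and state there are finitely supported probability distributions $\nu_1,\dots,\nu_M$ on $X_0\times[-R,R]$ such that $p=\int G\,d\nu_i$ does not depend on $i$, and
\begin{equation}\label{eq:excess}
\avg_i\int\Big[\big(H(x)-f_i(x)\big)^2-\kappa^2\big(y-f_i(x)\big)^2\Big]d\nu_i\ge c .
\end{equation}
Then $\rho^2\ge c$.
\end{lemma}

\begin{proof}
To \emph{play} a distribution on a time interval is to hold $(x,y)$ at each of its atoms for a fraction of the interval equal to the mass of that atom. We run $M$ experiments. In experiment $i$ the real system is $f_i$, so the noise is $v=y-f_i(x)$.

For a sampled law, experiment $i$ plays $\nu_i$ at the current state in each period. By \eqref{eq:sampled} and induction, all experiments have the same state sequence. Averaging \eqref{eq:gain} over $i$ gives
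\begin{equation}\label{eq:average}
cT\le\rho^2T+\max_iV(f_i)
\end{equation}
whenever $T$ is a multiple of $h$. Letting $T\to\infty$ proves the claim.

For a differential law, fix $T$ and an integer $K$, and put $h=T/K$ and $t_k=kh$. Define a reference sequence by $\bar\xi_0=\xi_0$ and $\bar\xi_{k+1}=\bar\xi_k+h\,p(t_k,\bar\xi_k)$. Experiment $i$ plays $\nu_i(t_k,\bar\xi_k)$ on $[t_k,t_{k+1})$. Its state $\xi^i(t)$ stays in a ball that does not depend on $K$ or $i$. On the concentric closed ball with radius larger by one, and for $t\le T$ and $|y|\le R$, the map $G$ is bounded, uniformly continuous, and Lipschitz in $\xi$ with some constant $\Lambda$. As long as $d_k=\|\xi^i(t_k)-\bar\xi_k\|_2$ is at most one, it follows that
\[
d_{k+1}\le(1+\Lambda h)\,d_k+h\,\omega(h),
\]
where $\omega(h)\to0$ as $h\to0$, uniformly in $k$ and $i$. For large $K$, induction gives $d_k\le Te^{\Lambda T}\omega(h)\le1$ for all $k\le K$. Hence the prediction on $[t_k,t_{k+1})$ differs from $H(t_k,\bar\xi_k,x)$ by an amount that tends to zero uniformly. Averaging \eqref{eq:gain} over $i$ and letting $K\to\infty$ again gives \eqref{eq:average}, for every $T$.

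For a Lyapunov certificate, take a state that minimizes $\sum_iV_{f_i}$. Integrate \eqref{eq:lyap} for $f_i$ against $\nu_i$ and average over $i$. The left side is $(\avg_i\nabla V_{f_i})^Tp=0$, and the right side is at most $\rho^2-c$.
\end{proof}

These experiments use piecewise constant signals. For differential laws on the cube, the conclusion is unchanged if \eqref{eq:gain} is required only for smooth $x$ and $y$, by mollification and continuous dependence on the inputs. We now treat two cases: (1) the optimal gain $\kappa=1$, and (2) an arbitrary gain.

\subsection{Case I: Unit Noise Gain}

The usual Lyapunov cancellation in adaptive control yields Popov's inequality $\int_0^Teu\,dt\le\text{const}$. By \eqref{eq:errors}, this implies unit gain with zero residual. The next theorem shows that such a guarantee forces a linear parameterization.

\begin{theorem}\label{thm:unit}
(a) The pair $(\kappa,\rho)=(1,0)$ is attainable on $\F$ with order $q$ if and only if $\F$ lies in an affine space of functions of dimension at most $q$.

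(b) Suppose $x(t)$ is one fixed continuous periodic input. Suppose a time-invariant differential law of order $q$ satisfies \eqref{eq:gain} with $(\kappa,\rho)=(1,0)$ for this input and all noises. Further, suppose $G$ and $H$ are Lipschitz in $(\xi,y)$ on compact sets, and that for each $R$ the states reachable at any time with $|y|\le R$ form a bounded set. Then the signals $f(x(\cdot))$, $f\in\F$, lie in an affine space of dimension at most $q$.
\end{theorem}

\begin{proof}
(a) Sufficiency is \eqref{eq:lmsbound}. For necessity, suppose $f_0,\dots,f_{q+1}\in\F$ are affinely independent. Clip $H$ to $[-R_0,R_0]$, where $R_0=\max_i\|f_i\|_\infty$. This cannot increase the prediction error for any $f_i$.

Choose a finite set $X_0$ on which the $f_i$ remain affinely independent, and measure distances in $\R^{X_0}$ with the norm $\avg_x|\cdot|$. Affine independence is an open condition. Hence there is $\eta>0$ such that $\avg_i\dist(f_i,\mathcal A)\ge\eta$ for every affine subspace $\mathcal A$ of dimension at most $q$.

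At a given time and state, let $E\subset\R^{X_0}$ be spanned by the $q$ components of
\[
x\mapsto G\big(x,H(x)-\eta\big)-G\big(x,H(x)+\eta\big).
\]
By $\ell_1$--$\ell_\infty$ duality, there is $\zeta_i:X_0\to[-1,1]$, orthogonal to $E$, with
\[
\avg_x\zeta_i\,(H-f_i)=\dist(f_i,H+E).
\]
Under $\nu_i$, let $x$ be uniform on $X_0$ and let $y=H(x)-e$, where $e=\pm\eta$ with probabilities $(1\pm\zeta_i(x))/2$. Orthogonality makes $\int G\,d\nu_i$ independent of $i$. By \eqref{eq:errors}, the left side of \eqref{eq:excess} equals $2\eta\avg_i\dist(f_i,H+E)-\eta^2\ge\eta^2$. Lemma~\ref{lem:drift} gives $\rho\ge\eta$, a contradiction.

(b) Let $\tau$ be the period, and identify each $f$ with the signal $f(x(t))$ on $[0,\tau]$. Suppose $f_0,\dots,f_{q+1}$ are affinely independent, and clip $H$ as before. Let $E$ be the $(q+1)$-dimensional span of the $f_i-f_0$, with the supremum norm. No nonzero element of $E$ is orthogonal to $E$, so there is $c_0>0$ with
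\begin{equation}\label{eq:c0}
\max_i\Big|\int_0^\tau e\,(f_i-f_0)\,dt\Big|\ge c_0\|e\|_\infty\qquad\text{for all }e\in E .
\end{equation}

Start a period at a state reached with $|y|\le R_0+1$. For $e\in E$ with $\|e\|_\infty\le1$, supply the measurement $y=\hat y-e$, and call the resulting prediction $\hat y_e$. The state stays in a fixed compact set. By Gr\"onwall's inequality, the final state is continuous in $e$, and $\|\hat y_e-\hat y_0\|_\infty\le C\|e\|_\infty$ with $C$ independent of the starting state.

Fix $0<\eta\le1$. The Borsuk--Ulam theorem gives $e$ with $\|e\|_\infty=\eta$ such that $e$ and $-e$ lead to the same final state. In experiment $i$, use the sign that makes $\pm\int e(\hat y_0-f_i)\,dt$ nonnegative. By \eqref{eq:errors} and \eqref{eq:c0}, the sum of $\int_0^\tau(u^2-v^2)\,dt$ over the experiments is at least
\[
2\sum_i\Big|\int_0^\tau e\,(\hat y_0-f_i)\,dt\Big|-C'\eta^2\ge2c_0\eta-C'\eta^2,
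\]
where $C'=(q+2)(2C+1)\tau$. This is a positive constant for small $\eta$. All experiments end the period in the same state, so the construction can be repeated indefinitely. The accumulated sum eventually exceeds $\sum_iV(f_i)$, contradicting \eqref{eq:gain}.
\end{proof}

For $L\ge2$, the class $\Net$ contains $\phi(x_j-c)$ for every $j$ and every $c\in(0,1)$. These functions span an infinite-dimensional space, both on the cube and along any nonconstant continuous input. Thus one adaptable hidden neuron already rules out unit gain at every finite order.

\subsection{Case II: Arbitrary Noise Gain}

A designer might accept a gain somewhat larger than one. To exclude this we need experiments that are almost free of noise, so we vary the time spent at each input instead of the labels. The next lemma is the key step. Its number of exceptions does not depend on $M$.

\begin{lemma}\label{lem:hull}
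Suppose $\chi_1,\dots,\chi_M:X_0\to\{\pm1\}$ are pairwise orthogonal on a finite set $X_0$. Let $s:X_0\to\{\pm1\}$ and $g:X_0\to\R^q$ be arbitrary. Then there is a point $p\in\conv g(X_0)$ such that
\begin{equation}\label{eq:hull}
p\in\conv\{g(x):\chi_i(x)=s(x)\}
\end{equation}
for all but at most $4(q+1)^2$ indices $i$.
\end{lemma}

\begin{proof}
Put $Q=q+1$. If $|X_0|<Q$, then $M<Q$ and there is nothing to prove. Otherwise let $\tilde g(x)=(g(x),1)\in\R^Q$, and first assume that any $Q$ of these vectors are linearly independent. Theorem~\ref{thm:forster} gives unit vectors $d(x)=A\tilde g(x)/\|A\tilde g(x)\|_2$ with $\avg dd^T=I/Q$. Define
\[
m_i=\avg\,s\chi_i\,d,\qquad B_i=\avg\,s\chi_i\,dd^T .
\]
The functions $s\chi_i$ are orthonormal for the uniform average. Bessel's inequality, applied to each entry, gives
\[
\sum_i\|m_i\|_2^2\le\avg\|d\|_2^2=1,\qquad \sum_i\|B_i\|_F^2\le\avg\|dd^T\|_F^2=1 .
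\]
Hence all but at most $4Q^2$ indices satisfy $\|m_i\|_2^2+\|B_i\|_F^2<1/(2Q^2)$.

For such an index, $\|m_i\|_2+\|B_i\|_2<1/Q$. The smallest eigenvalue of $I/Q+B_i$ therefore exceeds $\|m_i\|_2$, and the vector $\lambda_i=(I/Q+B_i)^{-1}m_i$ has norm less than one. The weights
\[
\alpha_i(x)=\big(1+s(x)\chi_i(x)\big)\big(1-\lambda_i^Td(x)\big)
\]
are nonnegative and vanish unless $\chi_i(x)=s(x)$. They satisfy
\[
\avg\alpha_id=\avg d+m_i-(I/Q+B_i)\lambda_i=\avg d .
\]
Applying $A^{-1}$ gives
\[
\avg\frac{\alpha_i\,\tilde g}{\|A\tilde g\|_2}=\avg\frac{\tilde g}{\|A\tilde g\|_2}.
\]
The right side does not depend on $i$, and it is a positive multiple of $(p,1)$ for some $p\in\conv g(X_0)$. Dividing by the last coordinate proves \eqref{eq:hull}.

A general $g$ is a limit of maps with the assumed independence property. Pass to a subsequence along which the exceptional set is constant and all convex coefficients converge. The conclusion then holds in the limit.
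\end{proof}

\begin{theorem}\label{thm:orth}
Suppose $f_1,\dots,f_M\in\F$ satisfy $f_i=f_0+a\chi_i$ on a finite set $X_0$, where $f_0$ is any function, $a>0$, and the $\chi_i:X_0\to\{\pm1\}$ are pairwise orthogonal. If $(\kappa,\rho)$ is attainable on $\F$ with order $q$, then
\begin{equation}\label{eq:tradeoff}
\rho^2\ge a^2\Big(1-\frac{4(1+4\kappa^2)(q+1)^2}{M}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Fix a time and state. Let $s(x)=1$ if $H(x)\le f_0(x)$, and $s(x)=-1$ otherwise. The label $y(x)=f_0(x)+as(x)$ then satisfies $|H(x)-y(x)|\ge a$. Apply Lemma~\ref{lem:hull} to $g(x)=G(x,y(x))$.

If $i$ satisfies \eqref{eq:hull}, let $\nu_i$ put the corresponding convex coefficients on the pairs $(x,y(x))$. On its support $y(x)=f_i(x)$, so the noise is zero and the squared prediction error is at least $a^2$. For an exceptional $i$, use any representation of $p$ as a convex combination of $g(X_0)$. The squared noise is then at most $4a^2$.

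In both cases $\int G\,d\nu_i=p$. If $\delta\le4(q+1)^2/M$ is the fraction of exceptional indices, the left side of \eqref{eq:excess} is at least $a^2(1-\delta)-4\kappa^2a^2\delta$. Lemma~\ref{lem:drift} gives \eqref{eq:tradeoff}.
\end{proof}

For a sampled law, the proof describes the failure explicitly. Over any number of periods, there is a real system $f_i$ for which the measurements are exact in all but a fraction $4(q+1)^2/M$ of the periods. Throughout each of those exact periods the prediction error is at least $a$, which is the error of the unadapted model $f_0$. By Carath\'eodory's theorem, the input needs to take only $q+1$ values per period.

It remains to find a large orthogonal family among spectrally normalized networks.

\begin{lemma}\label{lem:walsh}
Suppose $L\ge3$ and $N\ge5n$, and let $a_0=10^{-L}n^{-3/2}$. Then there are a finite set $X_0\subset[0,1]^n$ and $2^{n(L-2)}$ pairwise orthogonal functions $\chi_S:X_0\to\{\pm1\}$ such that each $a_0\chi_S$ is the restriction of a member of $\Net$.
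\end{lemma}

\begin{proof}
Let $k=L-2$ and $X_0=\{0,2^{-k},\dots,1-2^{-k}\}^n$. For coordinate $i$, put $m_{i0}=2^kx_i$. For $j=1,\dots,k$, with $c_j=2^{k-j}$, define
\begin{align*}
m_{ij}&=\phi(m_{i,j-1}-c_j)+\phi(c_j-1-m_{i,j-1}),\\
\beta_{ij}&=\phi(m_{i,j-1}-c_j+1)-\phi(m_{i,j-1}-c_j).
\end{align*}
The map $m_{i,j-1}\mapsto(\beta_{ij},m_{ij})$ is a bijection from $\{0,\dots,2c_j-1\}$ to $\{0,1\}\times\{0,\dots,c_j-1\}$. Thus $x\mapsto(\beta_{ij})$ is a bijection from $X_0$ to $\{0,1\}^{nk}$, and the parities
\[
\chi_S=(-1)^{\sum_{i,j}S_{ij}\beta_{ij}},\qquad S\in\{0,1\}^{nk},
\]
are pairwise orthogonal.

Hidden layer $j\le k$ contains, for each coordinate, the three neurons defining $m_{ij}$ and $\beta_{ij}$. Partial parities are computed from $\pi_{i0}=0$ by
\[
\pi_{ij}=\phi(\pi_{i,j-1}-S_{ij}\beta_{ij})+\phi(S_{ij}\beta_{ij}-\pi_{i,j-1}),\qquad 1\le j<k,
\]
using two more neurons per coordinate in layer $j+1$. The integer $s=\sum_i(\pi_{i,k-1}+S_{ik}\beta_{ik})$ lies in $[0,2n]$ and is linear in the outputs of layer $k$. Layer $k+1$ and the output layer compute
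\[
\chi_S=(-1)^s=1-2\phi(s)+4\sum_{l=1}^{2n-1}(-1)^{l+1}\phi(s-l).
\]
All widths are at most $5n$.

The first weight matrix has norm at most $\sigma_1=2^{k+1}$. Matrices $2,\dots,k$ are block diagonal, with blocks of size at most $5\times5$ and entries in $\{0,\pm1\}$, so their norms are at most $\sigma_j=5$. The last two have norms at most $\sigma_{k+1}=4n$ and $\sigma_{k+2}=6\sqrt n$. Divide $W_j$ by $\sigma_j$ and $b_j$ by $\sigma_1\cdots\sigma_j$. All spectral norms, and all bias entries in absolute value, are now at most one. By homogeneity, the output is divided by $\prod_j\sigma_j\le10^{k+1}n^{3/2}<1/a_0$. Shrinking the last layer gives $a_0\chi_S$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose $L\ge3$ and $N\ge5n$, and let $a_0=10^{-L}n^{-3/2}$. If $(\kappa,\rho)$ is attainable on $\Net$ with order $q$, and $0\le\rho\le a_0/2$, then
\begin{equation}\label{eq:main}
(q+1)(2\kappa+1)\ge\tfrac13\,2^{\,n(L-2)/2}.
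\end{equation}
Conversely, the last-layer law \eqref{eq:lms} attains $(1,a_0/2)$ with $(1+n^210^L)^n$ fixed features. For fixed $\kappa\ge1$ and $L\ge\log n$, the least order that attains $(\kappa,a_0/2)$ is therefore $2^{\Theta(nL)}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:orth} to the family in Lemma~\ref{lem:walsh}, with $M=2^{n(L-2)}$. Since $\rho^2\le a_0^2/4$, we get $(1+4\kappa^2)(q+1)^2\ge3M/16$, which implies \eqref{eq:main}.

For the converse, let $J=n^210^L$, and let $\psi$ be the basis for multilinear interpolation on the grid of spacing $1/J$. The interpolant of $f$ at $x$ is the expectation of $f$ at a random grid point. That point has mean $x$, and each of its coordinates has variance at most $1/(4J^2)$. Since $f$ is $1$-Lipschitz, the interpolation error is at most $\sqrt n/(2J)=a_0/2$. Now apply \eqref{eq:lmsbound}.
\end{proof}

The lower bound does not need a large shift. Suppose a nominal network satisfies the constraints of $\Net$ strictly and has $5n$ unused neurons in each hidden layer. By homogeneity, the construction of Lemma~\ref{lem:walsh} fits into these neurons with arbitrarily small weights. Theorem~\ref{thm:orth} then gives \eqref{eq:main}, for $\rho=0$, on every neighborhood of the nominal weights.

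Nor is the bound specific to ReLU. With any continuous nonpolynomial activation, $n+1$ hidden neurons can interpolate $(-1)^s$ at $s=0,\dots,n$ \cite[Theorem~5.1]{pinkus}. Unconstrained networks with one such hidden layer therefore compute all parities on $\{0,1\}^n$, and Theorem~\ref{thm:orth} applies with $M=2^n$ and $a=1$.

\section{Online DNN Updates Using Stored Data}\label{sec:stored}

We now show that \eqref{eq:gain} can be met once the law may store data. Consider all deterministic rules with \emph{refresh period} $h$. On $[kh,(k+1)h)$, such a rule predicts with a fixed function of $x$, chosen in any way from the data on $[0,kh)$.

Let $\F$ be compact in the supremum norm. For a finite signed measure $\mu$ on $X$, write $\langle\mu,f\rangle=\int f\,d\mu$, and let $\|\mu\|$ be its total variation. Define
\begin{equation}\label{eq:D}
D(\F)=\sup\ \E\Big[2\max_{f\in\F}\langle Z,f\rangle-\sum_j\|\Delta_j\|^2\Big],\qquad Z=\sum_j\varepsilon_j\Delta_j .
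\end{equation}
Here the $\varepsilon_j$ are independent uniform signs. The supremum is over finite sequences of finitely supported signed measures $\Delta_j$, where $\Delta_j$ may depend on $\varepsilon_1,\dots,\varepsilon_{j-1}$. Finiteness of $D(\F)$ is a martingale type~2 condition in the sense of \cite{pisier}.

\begin{theorem}\label{thm:history}
A rule with refresh period $h$ that attains $(\kappa,\rho)=(1,0)$ with $V(f)\le V$ for all $f\in\F$ exists if and only if $V\ge hD(\F)$. The rule can be chosen so that every deployed model lies in the closed convex hull of $\F$. Further, for $L\ge2$,
\begin{equation}\label{eq:Dnet}
D(\Net)\le C L^3N^3\log(LN),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
For necessity, take a sequence as in \eqref{eq:D}, and write $\Delta_j=\sum_lc_l\delta_{x_l}$ with distinct $x_l$. In period $j$, hold $x=x_l$ for time $h|c_l|/\|\Delta_j\|$, and choose $y$ so that $e=-\varepsilon_j\sign(c_l)\|\Delta_j\|$. If $\Delta_j=0$, take $e=0$. Let $\hat f_j$ be the deployed model. By \eqref{eq:errors}, for every $f\in\F$,
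\[
V\ge\int(u^2-v^2)\,dt=h\sum_j\Big(2\varepsilon_j\langle\Delta_j,f-\hat f_j\rangle-\|\Delta_j\|^2\Big).
\]
Maximize over $f$ and take expectations. The terms containing $\hat f_j$ have mean zero, so $V\ge hD(\F)$.

For sufficiency, define, over the same sequences,
\[
U(\mu)=\sup\ \E\Big[\max_{f\in\F}\langle\mu+Z,f\rangle-\frac12\sum_j\|\Delta_j\|^2\Big].
\]
Then $U(0)=D(\F)/2$ and $U(\mu)\ge\langle\mu,f\rangle$ for all $f\in\F$. If $\langle\mu,\cdot\rangle$ is replaced by any continuous function on $\F$, this formula defines a finite, convex, monotone functional that commutes with adding constants. Such a functional is continuous, and its subgradients are probability measures on $\F$. Let $\hat f_\mu$ be the mean of one of them at $\langle\mu,\cdot\rangle$. It lies in the closed convex hull of $\F$, and $U(\mu+\Delta)\ge U(\mu)+\langle\Delta,\hat f_\mu\rangle$ for all $\Delta$.

Placing a finitely supported $\Delta$ at the start of a sequence shows that
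\[
\tfrac12U(\mu+\Delta)+\tfrac12U(\mu-\Delta)\le U(\mu)+\tfrac12\|\Delta\|^2 .
\]
This extends to all $\Delta$ by discretization, since $\F$ is equicontinuous. Hence $s\mapsto U(\mu+s\Delta)-s^2\|\Delta\|^2/2$ is concave. The convex function $s\mapsto U(\mu+s\Delta)$ is then differentiable, with derivative $\langle\Delta,\hat f_\mu\rangle$ at zero, and concavity gives
\begin{equation}\label{eq:smooth}
U(\mu+\Delta)\le U(\mu)+\langle\Delta,\hat f_\mu\rangle+\tfrac12\|\Delta\|^2 .
\end{equation}
The update law is
\begin{equation}\label{eq:law}
\mu(t)=-\frac1h\int_0^te(s)\,\delta_{x(s)}\,ds,\qquad \hat y(t)=\hat f_{\mu(kh)}(x(t))\quad\text{for }kh\le t<(k+1)h .
\end{equation}
Over a period, or an initial part of one, the increment $\Delta$ of $\mu$ satisfies $\|\Delta\|^2\le h^{-1}\int e^2\,dt$. By \eqref{eq:smooth} and \eqref{eq:errors}, the nonnegative quantity $U(\mu)-\langle\mu,f\rangle$ increases over this interval by at most
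\[
\frac1{2h}\int(e^2-2eu)\,dt=\frac1{2h}\int(v^2-u^2)\,dt .
\]
Summing over the periods gives $\int_0^T(u^2-v^2)\,dt\le2hU(0)=hD(\F)$.

To prove \eqref{eq:Dnet}, put $\tau=\E\sum_j\|\Delta_j\|^2$. If $\|g\|_\infty\le b$ and $\eta>0$, then
\[
\E\exp\Big(\eta\langle Z,g\rangle-\tfrac12\eta^2b^2\sum_j\|\Delta_j\|^2\Big)\le1 .
\]
By Jensen's inequality and optimization in $\eta$, any $J$ such functions satisfy $\E\max_g\langle Z,g\rangle\le b\sqrt{2\tau\log J}$.

A network in $\Net$ has $P\le LN(N+1)$ parameters in $[-1,1]$, and each layer's output has norm at most $B=(L+1)\sqrt N$. If the parameters of two such networks differ by at most $\delta$ entrywise, replacing one layer at a time shows that their outputs differ by at most $2LNB\delta$. Thus $\Net$ has a $2^{-j}B$-net with at most $(CLN2^j)^P$ elements, where we take $\{0\}$ for $j=0$. Write each $f$ as the telescoping sum of its approximations in these nets. The $j$th differences are bounded by $3\cdot2^{-j}B$, and there are at most $(CLN2^j)^{2P}$ of them. Summing the preceding estimate over $j$ gives $\E\max_f\langle Z,f\rangle\le A\sqrt\tau$, with $A=C'B\sqrt{P\log(LN)}$. Finally, $D(\Net)\le\sup_\tau(2A\sqrt\tau-\tau)=A^2$.
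\end{proof}

For $\F=\Net$, each deployed model is an average of spectrally normalized networks, so it remains $1$-Lipschitz. The state in \eqref{eq:law} is a measure, in agreement with Theorem~\ref{thm:unit}. It can be replaced by a finite buffer as follows. In period $k$, deploy $\hat f_{\mu_k}$, draw an instant $t_k$ uniformly from the period, and update
\begin{equation}\label{eq:replay}
\mu_{k+1}=\mu_k-e(t_k)\,\delta_{x(t_k)} .
\end{equation}
Start from $\mu_0=0$, and reset $\mu$ to zero every $K$ periods. The buffer never holds more than $K$ samples.

\begin{theorem}\label{thm:replay}
Suppose $\rho>0$, $K\ge D(\F)/\rho^2$, and the signals $x$ and $v$ do not depend on the sampling instants. Then, for every $f\in\F$ and every $T$, the law \eqref{eq:replay} satisfies
\[
\E\int_0^T\big(\hat y-f(x)\big)^2dt\le\int_0^Tv^2\,dt+\rho^2T+hD(\F).
\]
In particular, a buffer of $O\big(1+L^3N^3\log(LN)/\rho^2\big)$ samples suffices for $\Net$.
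\end{theorem}

\begin{proof}
Apply \eqref{eq:smooth} with $\Delta=-e(t_k)\delta_{x(t_k)}$. Between two resets, the sum of $u(t_k)^2-v(t_k)^2$ over the instants $t_k\le T$ is at most $2U(0)=D(\F)$. At most $1+T/(Kh)$ such blocks meet $[0,T]$. The model deployed in period $k$ is independent of $t_k$. Hence the expectation of the total sum is $h^{-1}\E\int_0^T(u^2-v^2)\,dt$, and the claim follows.
\end{proof}

\section{Examples}

\textit{Case I:} Take the ReLU architecture of \cite{ef}, with layers of $8$, $16$, $8$ and $1$ neurons, and let the input follow the Van der Pol limit cycle. If only the last layer can shift, then \eqref{eq:lms} attains unit gain and zero residual with $9$ states. If every layer can shift, Theorem~\ref{thm:unit}(b) shows that no law satisfying its hypotheses does so, whatever its order, even along this one orbit.

\textit{Case II.a:} Take $n=12$, $L=12$ and $N=60$. The network has fewer than $38{,}000$ parameters, and the right side of \eqref{eq:main} exceeds $3.8\times10^{17}$. With zero residual, a law with one state per parameter must have $\kappa>10^{12}$. A law that also carries a full covariance matrix, as an extended Kalman filter does, must have $\kappa>10^8$.

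\textit{Case II.b:} Take $L=3$, $N=5n$ and $\rho=a_0/2$, so that $\rho$ is of order $n^{-3/2}$. If $\kappa$ is polynomial in $n$, Theorem~\ref{thm:main} requires $2^{n/2-O(\log n)}$ states. Theorem~\ref{thm:replay} attains unit gain with the same residual, in expectation, using $O(n^6\log n)$ stored samples.

\section{Conclusion}

We asked whether the guarantees of last-layer adaptation extend to domain shifts in the hidden layers of a DNN. For deterministic finite-dimensional laws, with guarantees that hold along every input, they do not. Unit noise gain forces a linear parameterization. For any other gain, the product of the gain and the number of states must be exponential in the size of the network. In the setting of Theorem~\ref{thm:main}, adapting hidden layers improves on a table of fixed features by at most a constant factor in the exponent. Spectral normalization does not prevent this, but randomly sampled replay does.

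A law of moderate order with a global robustness guarantee must therefore rely on something further, such as structure in the shift, restrictions on the signals, randomization, or stored samples. Two questions remain open. We have not determined the tradeoff between order and gain for $\kappa>1$ when the speed of the input is bounded in advance. Also, the laws of Section~\ref{sec:stored} establish what is possible with limited information and memory, but we do not claim that they can be computed efficiently.

\end{document}
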